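\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\Lb}{\bar{\mathcal{L}}}
\newcommand{\sig}{\sigma_{\mathcal{S}_k}}
\newcommand{\Dk}{D_{\mathcal{S}_k}}

\title{A Direct Convergence Proof for Improved Dual Decomposition in
DSL Dynamic Spectrum Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

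\begin{abstract}
Dynamic spectrum management (DSM) limits crosstalk in digital
subscriber line (DSL) networks by optimizing the transmit spectra of
all users jointly. Tsiaflakis, Necoara, Suykens and Moonen proposed an
improved dual decomposition algorithm for the convex problems arising
in DSM, with explicit bounds on the duality gap and the excess
transmit power after $\mathcal{O}(\frac{1}{\epsilon})$ iterations.
Their analysis relies on a differentiability theorem for the smoothed
dual function and on Nesterov's estimate sequences. In this paper we
give a direct proof that needs neither. The excess power turns out to
be a multiple of a vector that the algorithm already stores, so one
telescoping inequality delivers both bounds, with the original
constants. As in the method from which the algorithm was derived, the
multipliers are started at zero and the gap is measured at the last
gradient step. The algorithm as printed departs from both
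conventions, and we show by an explicit example that the gap bound is
false if either one is dropped.
\end{abstract}

{\small \begin{center}
\textbf{EDICS}: SPC-TDLS, SPC-MULT
\end{center}}

\section{Introduction}\label{sec:introduction}

Digital subscriber lines (DSL) that share a cable disturb one another
through crosstalk. Dynamic spectrum management (DSM) counters this by
choosing the transmit powers of all users on all tones together,
typically so as to maximize a weighted sum of data rates. Only the
per-user power budgets couple the tones. Attaching Lagrange
multipliers to these budgets therefore splits the problem into small
per-tone problems \cite{osb,dual_journal}, and the remaining task is
to find good multipliers quickly.

Subgradient updates of the multipliers have a worst case iteration
count of $\mathcal{O}(\frac{1}{\epsilon^2})$ for accuracy $\epsilon$.
For the convex approximations used in CA-DSB \cite{dsb}, Tsiaflakis,
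Necoara, Suykens and Moonen \cite{source} lowered this to
$\mathcal{O}(\frac{1}{\epsilon})$ by adapting the proximal center
method of Necoara and Suykens \cite{ns}, which rests on Nesterov's
smoothing technique \cite{nesterov}. The proof of their main result
\cite[Theorem 2]{source} is spread over these three papers. It shows
that the smoothed dual function has a Lipschitz continuous gradient,
bounds this function by an estimate sequence built from its
linearizations, converts the linearizations back to primal
quantities, and finally extracts the constraint violation by a
minimization over the multipliers.

Short analyses of accelerated gradient schemes are available in
several forms, such as the unified treatment of Tseng \cite{tseng},
potential functions \cite{bg}, approximate duality gaps \cite{adgt}
and convex conjugates \cite{pena}. Primal-dual certificates are
studied further in \cite{bl,gw}. These analyses of acceleration start
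from a smooth objective. Applied to DSM, they can replace the estimate
sequence step, while smoothness must still be proved and the result
must still be translated into transmit powers.

In this paper we work with the Lagrangian and the transmit powers
throughout. The key observation is that the excess power of the
averaged spectra is a multiple of the auxiliary multiplier vector
$\bv$ of the algorithm. We therefore track a weighted dual value plus
a multiple of $\Vert\bv\Vert^2$, and show that each iteration
increases it by at most a weighted primal value. The sum of these
inequalities contains both bounds of the theorem. The complete proof
consists of two short lemmas and this summation. It takes no
derivative and invokes no external result.

The acceleration mechanism is not new. The weights and the comparison
point in Lemma \ref{lemma:step} are Nesterov's, and our summed
inequality is what his estimate sequence relation \cite{nesterov}
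becomes when its minimum is evaluated. Its closest relatives are the
excessive gap condition \cite{egt,tsd}, the Fenchel dual view in
\cite{adgt} and, for unconstrained problems, Pe\~na's bound
\cite[Lemma 1]{pena}. Controlling infeasibility through the squared
norm of accumulated residuals is familiar from drift-plus-penalty
analysis \cite{neely}. Our contribution is the direct route to the
theorem of \cite{source}, together with a necessary correction of its
statement.

The remaining sections are arranged as follows. Sections
\ref{sec:systemmodel} and \ref{sec:dsm} fix the DSL model and the
convex problem. Section \ref{sec:idd} contains the algorithm and the
whole convergence proof. Section \ref{sec:example}, which the proof
does not use, shows that the correction cannot be avoided.

\section{System Model}\label{sec:systemmodel}

There are $N$ users and $K$ tones. User $n$ has a power budget
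$P^{n,\mathrm{tot}}$ and transmits with power $s_k^n$ on tone $k$. We
collect these in vectors $\mathbf{P}^{\mathrm{tot}},\bs_k\in
\mathbb{R}^N$. With crosstalk treated as noise, the bit loading is
\begin{equation}\label{eq:bitloading}
b_k^n=\log_2\big(|h_k^{n,n}|^2s_k^n+\Gamma I_k^n\big)
-\log_2\big(\Gamma I_k^n\big),\qquad
I_k^n=\sum_{m\neq n}|h_k^{n,m}|^2s_k^m+\sigma_k^n,
\end{equation}
where $h_k^{n,m}$ is the gain from transmitter $m$ to receiver $n$,
$\sigma_k^n>0$ is the noise power and $\Gamma$ is the SNR gap. Each
$\bs_k$ lies in the box $\mathcal{S}_k$ given by $0\leq s_k^n\leq
\min(s_k^{n,\mathrm{mask}},P^{n,\mathrm{tot}})$, where
$s_k^{n,\mathrm{mask}}$ is the spectral mask. We write
$\bs=(\bs_1,\ldots,\bs_K)$ and $\mathcal{S}=\mathcal{S}_1\times\cdots
\times\mathcal{S}_K$. Norms are Euclidean. Vector inequalities and the
positive part $[\cdot]^+$ are componentwise.

\section{Dynamic spectrum management}\label{sec:dsm}

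The DSM objective is the weighted rate sum $f_s\sum_{k,n}w_nb_k^n$,
with symbol rate $f_s$ and weights $w_n\geq0$. CA-DSB linearizes the
second logarithm in (\ref{eq:bitloading}), which turns the
contribution of tone $k$ into a continuous concave function
$b_{k,\mathrm{cvx}}(\bs_k)$. With
\[
B(\bs)=\sum_k b_{k,\mathrm{cvx}}(\bs_k),\qquad
\br(\bs)=\sum_k\bs_k-\mathbf{P}^{\mathrm{tot}},
\]
the resulting convex problem and its dual function are
\begin{equation}\label{eq:primal}
f^*=\max_{\bs\in\mathcal{S}}\{B(\bs):\br(\bs)\leq0\},\qquad
g(\bl)=\max_{\bs\in\mathcal{S}}\{B(\bs)-\bl^T\br(\bs)\}.
\end{equation}
An optimal Lagrange multiplier $\bl^*$ is a minimizer of $g$ over
$\bl\geq0$. Of the DSL model, the proof uses only that each
$b_{k,\mathrm{cvx}}$ is continuous and concave on a nonempty compact
convex set $\mathcal{S}_k$.

\section{Improved dual decomposition}\label{sec:idd}

\subsection{The improved dual decomposition algorithm}

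The algorithm makes each per-tone problem strongly concave by
subtracting a small multiple of a prox-function.

\begin{definition}
A prox-function with convexity parameter $\sig>0$ is a continuous
function $d_k:\mathcal{S}_k\to[0,\infty)$ such that, for all
$\bs_k,\bt_k\in\mathcal{S}_k$ and $\theta\in[0,1]$,
\[
d_k\big((1-\theta)\bs_k+\theta\bt_k\big)\leq
(1-\theta)d_k(\bs_k)+\theta d_k(\bt_k)
-\theta(1-\theta)\frac{\sig}{2}\Vert\bt_k-\bs_k\Vert^2.
\]
\end{definition}

Fix prox-functions $d_k$, positive constants
$\Dk\geq\max_{\mathcal{S}_k}d_k$ and an accuracy $\epsilon>0$. Put
\[
c=\frac{\epsilon}{\sum_k\Dk},\qquad
L_c=\sum_k\frac{1}{c\,\sig}.
\]
The smoothed objective, Lagrangian and dual function are
\[
\bar B(\bs)=B(\bs)-c\sum_kd_k(\bs_k),\qquad
\Lb(\bs,\bl)=\bar B(\bs)-\bl^T\br(\bs),\qquad
\bar g(\bl)=\max_{\bs\in\mathcal{S}}\Lb(\bs,\bl).
\]
Since $0\leq c\sum_kd_k\leq\epsilon$, we have
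\begin{equation}\label{eq:smoothing}
\bar B\leq B\qquad\mbox{and}\qquad g\leq\bar g+\epsilon.
\end{equation}

\begin{algorithm}
\caption{Improved dual decomposition for (\ref{eq:primal})}
\label{algo:idd}
\begin{algorithmic}[1]
\STATE $\bl^0=\bu^0=\bv^0=\bz^0=0$
\FOR{$i=0,\ldots,M-1$}
\STATE $\bs^{i+1}=\argmax_{\bs\in\mathcal{S}}\Lb(\bs,\bl^i)$
\quad (solved tone by tone)
\STATE $\bu^{i+1}=[\bl^i+\br(\bs^{i+1})/L_c]^+$
\STATE $\bz^{i+1}=\bz^i+\frac{i+1}{2}\,\br(\bs^{i+1})/L_c$, \quad
$\bv^{i+1}=[\bz^{i+1}]^+$
\STATE $\bl^{i+1}=\frac{i+1}{i+3}\bu^{i+1}+\frac{2}{i+3}\bv^{i+1}$
\ENDFOR
\STATE Return $\hat{\bl}=\bu^M$ and
$\hat{\bs}=\sum_{i=0}^{M-1}\frac{2(i+1)}{M(M+1)}\bs^{i+1}$
\end{algorithmic}
\end{algorithm}

The iteration and the returned spectra $\hat{\bs}$ in Algorithm
\ref{algo:idd} are those of \cite[Algorithm 1]{source}, with
$M=i_{\mathrm{max}}+1$ and $\bz=\mathrm{tmp}/L_c$. The listing in
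\cite{source} leaves $\bl^0$ unspecified and returns $\bl^M$ as the
multiplier. However, the result on which its proof is based
\cite[Theorem 3.4]{ns} concerns the starting point $\bl^0=0$ and the
gradient step $\bu^M$; the letters $\lambda$ and $u$ have opposite
roles in the two papers. We follow \cite{ns}, and show in Section
\ref{sec:example} that both conventions are needed.

\subsection{A direct proof of convergence}\label{sec:proof}

The first lemma is the standard quadratic bound for a maximum of
strongly concave functions. It can be read off from the definition of
a prox-function.

\begin{lemma}\label{lemma:quad}
If $\bs$ maximizes $\Lb(\cdot,\bl)$ over $\mathcal{S}$, then for all
$\bmu\in\mathbb{R}^N$,
\[
\bar g(\bmu)\leq Q(\bmu):=\Lb(\bs,\bmu)
+\frac{L_c}{2}\Vert\bmu-\bl\Vert^2.
\]
\end{lemma}
\begin{IEEEproof}
Let $\bt\in\mathcal{S}$ and
$q=\sum_k\frac{c\sig}{2}\Vert\bt_k-\bs_k\Vert^2$. Comparing $\bs$
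with $(1-\theta)\bs+\theta\bt$ gives
$\Lb(\bt,\bl)-\Lb(\bs,\bl)\leq-(1-\theta)q$ for $0<\theta\leq1$. Let
$\theta\to0$ and add $(\bl-\bmu)^T(\br(\bt)-\br(\bs))$ to both sides.
Completing the square on each tone, we get
\[
\Lb(\bt,\bmu)-\Lb(\bs,\bmu)\leq
\sum_k\Big\{(\bl-\bmu)^T(\bt_k-\bs_k)
-\frac{c\sig}{2}\Vert\bt_k-\bs_k\Vert^2\Big\}
\leq\sum_k\frac{\Vert\bl-\bmu\Vert^2}{2c\sig}.
\]
Now maximize over $\bt$.
\end{IEEEproof}

Write $a_i=\frac{i+1}{2}$ and $A_i=\frac{i(i+1)}{4}$. By these
definitions and lines 1 and 6 of Algorithm \ref{algo:idd}, for
$i\geq0$,
\begin{equation}\label{eq:weights}
A_{i+1}=A_i+a_i,\qquad a_i^2\leq A_{i+1},\qquad
\bl^i=\frac{A_i\bu^i+a_i\bv^i}{A_{i+1}}.
\end{equation}
The second lemma describes the effect of one iteration.

\begin{lemma}\label{lemma:step}
The numbers $E_i=A_i\,\bar g(\bu^i)+\frac{L_c}{2}\Vert\bv^i\Vert^2$
satisfy $E_{i+1}\leq E_i+a_i\bar B(\bs^{i+1})$.
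\end{lemma}
\begin{IEEEproof}
Take $Q$ from Lemma \ref{lemma:quad} with $\bs=\bs^{i+1}$ and
$\bl=\bl^i$. Up to a constant, $Q(\bmu)$ equals
$\frac{L_c}{2}\Vert\bmu-\bl^i-\br(\bs)/L_c\Vert^2$, so $\bu^{i+1}$
minimizes $Q$ over $\bmu\geq0$. Hence $\bar g(\bu^{i+1})\leq Q(\by)$
for the nonnegative vector
\[
\by=\frac{A_i\bu^i+a_i\bv^{i+1}}{A_{i+1}}
=\bl^i+\frac{a_i}{A_{i+1}}(\bv^{i+1}-\bv^i).
\]
As $\Lb(\bs,\cdot)$ is affine and bounded above by $\bar g$, this
gives
\begin{align}
A_{i+1}\bar g(\bu^{i+1})
&\leq A_i\Lb(\bs,\bu^i)+a_i\Lb(\bs,\bv^{i+1})
+\frac{a_i^2}{A_{i+1}}\frac{L_c}{2}\Vert\bv^{i+1}-\bv^i\Vert^2
\nonumber\\
&\leq A_i\bar g(\bu^i)+a_i\bar B(\bs)-a_i\br(\bs)^T\bv^{i+1}
+\frac{L_c}{2}\Vert\bv^{i+1}-\bv^i\Vert^2.\label{eq:first}
\end{align}
By line 5, $a_i\br(\bs)=L_c(\bz^{i+1}-\bz^i)$. Moreover
$\bz^i\leq\bv^i$, and $\bz^{i+1}$ agrees with $\bv^{i+1}\geq0$
wherever the latter is nonzero. Therefore
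\begin{equation}\label{eq:second}
a_i\br(\bs)^T\bv^{i+1}\geq L_c(\bv^{i+1}-\bv^i)^T\bv^{i+1}
=\frac{L_c}{2}\Big(\Vert\bv^{i+1}\Vert^2-\Vert\bv^i\Vert^2
+\Vert\bv^{i+1}-\bv^i\Vert^2\Big).
\end{equation}
Substituting (\ref{eq:second}) in (\ref{eq:first}) proves the lemma.
\end{IEEEproof}

Summing over the iterations now yields \cite[Theorem 2]{source}.

\begin{theorem}\label{theorem:gap}
Let $\bl^*$ be an optimal Lagrange multiplier and let $M$ be an
integer with
$M\geq\frac{2}{\epsilon}\sqrt{(\sum_k\frac{1}{\sig})(\sum_k\Dk)}$.
Then Algorithm \ref{algo:idd} returns $\hat{\bs}\in\mathcal{S}$ and
$\hat{\bl}\geq0$ such that
\begin{align}
g(\hat{\bl})-\sum_kb_{k,\mathrm{cvx}}(\hat{\bs}_k)&\leq\epsilon,
\label{eq:gap}\\
\Big\Vert\Big[\sum_k\hat{\bs}_k-\mathbf{P}^{\mathrm{tot}}\Big]^+
\Big\Vert&\leq\epsilon\Big(\Vert\bl^*\Vert
+\sqrt{\Vert\bl^*\Vert^2+2}\Big).\label{eq:violation}
\end{align}
\end{theorem}
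\begin{IEEEproof}
Let $G=g(\hat{\bl})-B(\hat{\bs})$ and $\be=[\br(\hat{\bs})]^+$. Since
$\hat{\bs}=\sum_{i<M}a_i\bs^{i+1}/A_M$ is a convex combination and
$\br$ is affine, line 5 gives $\bv^M=A_M\be/L_c$. By Lemma
\ref{lemma:step}, $E_0=0$ and concavity,
\[
\bar g(\hat{\bl})+\frac{A_M}{2L_c}\Vert\be\Vert^2=\frac{E_M}{A_M}
\leq\sum_{i<M}\frac{a_i}{A_M}\bar B(\bs^{i+1})\leq\bar B(\hat{\bs}).
\]
The choice of $M$ ensures $A_M\geq M^2/4\geq L_c/\epsilon$. With
(\ref{eq:smoothing}) we obtain
\begin{equation}\label{eq:joint}
G+\frac{\Vert\be\Vert^2}{2\epsilon}\leq\epsilon,
\end{equation}
which contains (\ref{eq:gap}). Also
$G\geq g(\bl^*)-B(\hat{\bs})\geq-\br(\hat{\bs})^T\bl^*\geq-\be^T\bl^*$.
Inserting this in (\ref{eq:joint}) gives
\[
\Vert\be-\epsilon\bl^*\Vert^2\leq\epsilon^2(\Vert\bl^*\Vert^2+2),
\]
and (\ref{eq:violation}) follows by the triangle inequality.
\end{IEEEproof}

Since $f^*\leq g(\hat{\bl})$, the theorem also gives
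$f^*-B(\hat{\bs})\leq\epsilon$. This bound and (\ref{eq:violation})
involve only the spectra, so they hold whichever multiplier is
returned.

\textbf{Remark:} The following parts of the argument in
\cite{source,ns,nesterov} have disappeared.
\begin{itemize}
\item The differentiability of $\bar g$, the Lipschitz continuity of
its gradient \cite[Theorem 1]{source}, and the integration that turns
these into a quadratic bound. Lemma \ref{lemma:quad} reaches that
bound at once.
\item The estimate functions, their constrained minima and their
growth away from the minimizers. What is left of them is the sign
comparison in (\ref{eq:second}).
\item The conversion of linearizations into primal quantities and the
subsequent minimization over the multipliers \cite[Theorem 3.4 and
Remark 3.8]{ns}. Lemma \ref{lemma:step} already involves the primal
objective, and $\bv^M$ is already the scaled excess power.
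\end{itemize}
Strong duality, which enters \cite[Lemma 2]{source}, is not used
either.

\textbf{Remark:} An arbitrary $\bl^0$ affects only the step $i=0$ of
Lemma \ref{lemma:step}, where $\by=\bv^1$. The quadratic term of
$A_1Q(\by)$ is then
$\frac{L_c}{4}\Vert\bv^1-\bl^0\Vert^2\leq\frac{L_c}{2}\Vert\bv^1\Vert^2
+\frac{L_c}{2}\Vert\bl^0\Vert^2$. The same proof thus gives
(\ref{eq:joint}) and (\ref{eq:gap}) with right-hand side
$\epsilon(1+\frac12\Vert\bl^0\Vert^2)$, and (\ref{eq:violation}) with
$\Vert\bl^0\Vert^2$ added under the square root.

\section{An example on the choice of the initial and final
multipliers}\label{sec:example}

In this section we show that (\ref{eq:gap}) can fail if
$\hat{\bl}=\bl^M$, or if $\bl^0$ is arbitrary. Consider one user and
ten identical tones, with $P^{1,\mathrm{tot}}=1$,
$\mathcal{S}_k=[0,1]$, $d_k(s)=s^2/2$, $\sig=1$ and $\Dk=1/2$. Take
$\epsilon=5\sqrt2/37$. Then $c=\epsilon/5$, $L_c=10/c$, and $M=74$
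meets the condition of Theorem \ref{theorem:gap} with equality. Let
\[
b_{k,\mathrm{cvx}}(s)=c\,\varphi(s),\qquad
\varphi(s)=71800\ln(1+s/1000).
\]
This is a weighted single-user bit loading (\ref{eq:bitloading}), for
which the CA-DSB approximation is exact. On $[0,1]$ we have
$71.728\leq\varphi'\leq71.8$.

\subsection{The final multiplier}

Let $\lambda^0=0$ and $\mu_i=\lambda^i/c$. In iteration $i$ every tone
receives the power $x_i$ that maximizes $\varphi(x)-\mu_ix-x^2/2$ on
$[0,1]$. Thus
\begin{equation}\label{eq:threshold}
x_i=1\ \mbox{ if }\mu_i\leq70.728,\qquad
x_i=0\ \mbox{ if }\mu_i\geq71.8.
\end{equation}
We claim that $x_i=1$ for $0\leq i\leq23$ and $x_i=0$ for
$24\leq i\leq73$. Note that $A_{24}=150$ and $A_{74}=1387.5$. For the
claimed powers, $z^i/c=\min(A_i,150)-A_i/10\geq0$ for $i\leq74$. As
long as $\mu_i+x_i\geq\frac{1}{10}$, lines 4--6 therefore read
\[
(i+3)\mu_{i+1}=(i+1)\Big(\mu_i+x_i-\frac{1}{10}\Big)
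+2\min(A_{i+1},150)-\frac{A_{i+1}}{5}.
\]
Substitution shows that the solution of this recursion is
\[
\mu_i=\begin{cases}
\dfrac{3i(3i+13)}{80}, & 0\leq i\leq24,\\[3mm]
150-\dfrac{42250}{(i+1)(i+2)}-\dfrac{i(3i+13)}{240}, & 24\leq i\leq74.
\end{cases}
\]
The first expression increases from $\mu_0=0$ to $\mu_{23}=70.725$.
The second is concave in $i$, with $\mu_{24}=76.5$ and
$\mu_{73}>71.82$, so it exceeds $71.8$ for $24\leq i\leq73$. The claim
and the formula now follow together from (\ref{eq:threshold}) by
induction on $i$.

Consequently $\mu_{74}<70.13$ and $\hat s_k=A_{24}/A_{74}=4/37$.
Bounding $g$ from below by taking all powers equal to $1$ in its
definition, we find
\begin{align*}
g(\lambda^{74})-B(\hat{\bs})
&\geq c\,\big(10\varphi(1)-9\mu_{74}-10\varphi(4/37)\big)\\
&\geq c\,(717.28-631.17-77.63)=8.48\,c>1.6\,\epsilon.
\end{align*}
So (\ref{eq:gap}) is false for $\hat{\bl}=\bl^M$. The failure concerns
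the stated constant, and does not conflict with results on the order
of convergence at gradient evaluation points, such as \cite{wzlo}.

\subsection{The initial multiplier}

In the same scenario $r(\bs)\geq-1$, so that
$u^{i+1}\geq\lambda^i-1/L_c$ and $\lambda^{i+1}\geq u^{i+1}/3$. Hence
both $u^{74}$ and $\lambda^{74}$ tend to infinity with $\lambda^0$.
Taking $\bs=0$ gives $g(\lambda)\geq\lambda$, while $B$ is bounded on
$\mathcal{S}$. For either choice of $\hat{\bl}$, no bound on the
duality gap can therefore hold uniformly in $\bl^0$.

\section{Conclusion}\label{sec:conclusion}

The $\mathcal{O}(\frac{1}{\epsilon})$ guarantee for improved dual
decomposition follows from a quadratic bound on the smoothed dual
function and one telescoping inequality. Because the algorithm stores
a multiple of the excess power, the duality gap and the constraint
violation are bounded together, with the constants of \cite{source}
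and without gradients or estimate sequences. The guarantee applies
when the multipliers start at zero and the last gradient step is
returned. A single-user example shows that it can fail for other
starting points and for the last extrapolated multiplier.

\end{document}
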